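# Resolvent Schemes with Vanishing Steps for Finite Families of Maximal Monotone Operators: The Critical Exponent 1/4 in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Tan proved that a resolvent scheme converges weakly to a common zero of two finite families of maximal monotone operators, provided that all step sizes stay away from zero. We study how fast the steps may vanish. In a reflexive, smooth, strictly convex Banach space with a weakly sequentially continuous duality mapping, we prove their theorem without uniform convexity. We also allow nonsummable steps, ordered in size, for those operators that are subdifferentials of continuous convex functions. For arbitrary operators in Hilbert spaces, with constant relaxation parameters, we obtain exact conditions. Steps $n^{-\theta_k}$ guarantee weak convergence to a common zero if and only if every $\theta_k\le 1/4$, whereas the Brézis–Lions threshold for one operator is $1/2$. A common nonincreasing step $r_n$ with $\sup_n r_n/r_{2n}<\infty$ guarantees it if and only if $\liminf_n r_n^2\sum_{m\le n}r_m^2>0$. If, in addition, $\inf_n nr_n>0$ and the weighted sum of the operators is maximal monotone, then $\sum_n r_n^2=\infty$ suffices.

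## 1. Introduction and Preliminaries

Throughout, $E$ is a real reflexive, smooth and strictly convex Banach space, and $\rightharpoonup$ denotes weak convergence. The normalized duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is bijective, and $J^{-1}$ is the duality mapping of $E^*$. The Lyapunov functional

$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

satisfies $\varphi(x,y)\ge(\|x\|-\|y\|)^2$ and vanishes only for $x=y$. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the minimizer of $\varphi(\cdot,x)$ on $D$.

A maximal monotone operator $C\subset E\times E^*$ has a closed convex zero set and a demiclosed graph. Its relative resolvent $Q_t^C=(J+tC)^{-1}J$ is single-valued and everywhere defined for $t>0$. In a Hilbert space, $\varphi(x,y)=\|x-y\|^2$ and $Q_t^C=(I+tC)^{-1}$ is nonexpansive. See [2–5] for these facts.

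We need three elementary lemmas.

**Lemma 1.** *Suppose that $J$ is weakly sequentially continuous, and let $\{y_n\},\{z_n\}\subset E$ be bounded.*

(a) *$y_n-z_n\rightharpoonup0$ if and only if $Jy_n-Jz_n\rightharpoonup0$.*

(b) *If $\varphi(y_n,z_n)\to0$, then $y_n-z_n\rightharpoonup0$ and $\varphi(a,y_n)-\varphi(a,z_n)\to0$ for each $a\in E$.*

(c) *If $\varphi(y_n,z)\to0$, then $y_n\to z$.*

*Proof.* In (a) and (b) we may pass to subsequences and assume $y_n\rightharpoonup y$ and $z_n\rightharpoonup z$. Then (a) follows from the injectivity of $J$.

For (b), the subgradient inequality gives, for $h\in E$,

$$\varphi(y_n,z_n)\ge\varphi(y_n+h,z_n)+2\langle h,Jz_n-J(y_n+h)\rangle .$$

Hence $\langle h,Jz-J(y+h)\rangle\le0$. Replacing $h$ by $sh$ and letting $s\downarrow0$ yields $Jz=Jy$. Since also $\|y_n\|-\|z_n\|\to0$, both assertions follow.

In (c) we have $y_n\rightharpoonup z$ and $\|y_n\|\to\|z\|$. By dominated convergence,

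$$\|y_n\|^2-\|y_n-z\|^2=2\int_0^1\langle z,J(y_n-z+sz)\rangle\,ds\to\|z\|^2,$$

so $y_n\to z$. □

**Lemma 2.** *Let $z=Q_t^Cw$ and $a^*\in Ca$. Then*

$$\varphi(a,z)+\varphi(z,w)\le\varphi(a,w)+2t\langle a-z,a^*\rangle .$$

*If $C=\partial f$ with $f:E\to\mathbb R$ continuous and convex, the last term may be replaced by $2t(f(a)-f(z))$, for any $a\in E$.*

*Proof.* The left side equals $\varphi(a,w)+2\langle a-z,Jw-Jz\rangle$, and $(Jw-Jz)/t\in Cz$. □

**Lemma 3.** *Let $c_n,g_n\ge0$, $\sum c_n=\infty$ and $\sum c_ng_n<\infty$. Then there are integers $m(n)\ge n$ such that $g_{m(n)}\to0$ and $\sum_{n\le i<m(n)}c_i\to0$.*

*Proof.* Put $\eta_n=(1/n+\sum_{i\ge n}c_ig_i)^{1/2}$, and let $m(n)$ be the first $m\ge n$ with $g_m\le\eta_n$. This index exists, and $\sum_{n\le i<m(n)}c_i\le\eta_n$. □

In 1976, Rockafellar [6] proved that the proximal sequence $x_{n+1}=(I+r_nC)^{-1}x_n$ in a Hilbert space converges weakly to a zero of $C$, if one exists and $\liminf r_n>0$. In 1978, Brézis and Lions [7] weakened the step condition to $\sum r_n^2=\infty$, and to $\sum r_n=\infty$ for subdifferentials. In 2004, Kamimura, Kohsaka and Takahashi [8] extended Rockafellar's theorem to relative resolvents.

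Less is known for several operators. Lions [9] and Passty [10] allowed vanishing steps, but their conclusions for general monotone operators concern averages of the iterates and zeros of a sum. The weak convergence theorems for common zeros in [11, 12] require positive lower bounds on the steps.

In 2014, Wei and Tan [1] considered maximal monotone operators $A_1,\dots,A_N$, $B_1,\dots,B_M\subset E\times E^*$, where $N,M\ge1$. We list them in this order as $C_1,\dots,C_L$, with $L=N+M$. We write $t_{n,k}>0$ for the step of $C_k$ at time $n$ and put $Q_{n,k}=Q^{C_k}_{t_{n,k}}$. Their scheme is

$$\begin{aligned}
&x_1\in E,\qquad u_n=J^{-1}[(1-\alpha_n)Jx_n],\\
&v_n=J^{-1}[(1-\beta_n)Jx_n+\beta_nJU_nu_n],\\
&x_{n+1}=J^{-1}[\gamma_nJx_n+(1-\gamma_n)JW_nv_n],
\end{aligned}\tag{A}$$

where

$$JU_n=a_0J+\sum_{i=1}^Na_iJQ_{n,i},\qquad JW_n=b_0J+\sum_{j=1}^Mb_jJQ_{n,N+j}\cdots Q_{n,N+1}.$$

The weights $a_i,b_j$ are positive, with $\sum_{i=0}^N a_i=\sum_{j=0}^M b_j=1$. We always assume that $\alpha_n\in[0,1)$, $\beta_n,\gamma_n\in(0,1)$, and

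$$D:=\bigcap_{k=1}^LC_k^{-1}0\ne\emptyset,\qquad\sum_n\alpha_n<\infty,\qquad\liminf_n\beta_n>0,\qquad\limsup_n\gamma_n<1.\tag{H}$$

The last three conditions are equivalent to (i)–(iii) of [1, Theorem 11]. That theorem gives $x_n\rightharpoonup\lim_n\Pi_Dx_n$ when $E$ is smooth and uniformly convex, $J$ and $J^{-1}$ are weakly sequentially continuous, and

$$\liminf_nt_{n,k}>0\qquad(k=1,\dots,L).\tag{1}$$

Hilbert space is its principal infinite-dimensional case. Indeed, the hypothesis on $J$ fails even in $\ell^p$ for $p\neq2$, where $J(e_1+e_n)\rightharpoonup2^{2/p-1}e_1$.

How far can (1) be relaxed, and does the Brézis–Lions condition survive for families? In Section 2, Theorem 5 extends [1, Theorem 11] in Banach spaces and permits vanishing steps for subdifferentials of continuous convex functions. Theorems 8 and 9 permit vanishing steps for arbitrary operators in Hilbert spaces, under regularity conditions on the parameters. In Section 3 we construct a divergent sequence from one maximal monotone operator and one hyperplane. This shows that the Brézis–Lions condition does not survive, and it yields the exact conditions of Theorem 11. Section 4 treats the generalized resolvent. To our knowledge, neither the exponent $1/4$ nor the criterion of Theorem 11(b) has appeared before.

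Several of our tools have antecedents. Monotonicity of the speed and stability under summable errors are used in [7]. Our comparison of an orbit with its time shift is in the spirit of Kobayashi [13]. Comparisons between two weak limit points are used by Borodin and Kopecká [14]. Slow motion along a spherical curve, combined with a hyperplane, goes back to Hundal [15]; see also [16]. The orbits in those examples do converge weakly.

## 2. Weak Convergence with Vanishing Steps Based on the Relative Resolvent

Let $w_{n,k}$ be the point at which (A) evaluates $Q_{n,k}$, and put $z_{n,k}=Q_{n,k}w_{n,k}$. Thus $w_{n,i}=u_n$ for $i\le N$, $w_{n,N+1}=v_n$, and $w_{n,k+1}=z_{n,k}$ for $N<k<L$. Define

$$\lambda_{n,i}=(1-\gamma_n)\beta_na_i\quad(i\le N),\qquad\lambda_{n,N+j}=(1-\gamma_n)(b_j+\dots+b_M).$$

These numbers lie in $(0,1)$ and are bounded away from zero. Let $\Omega$ be the set of weak subsequential limits of $\{x_n\}$.

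**Lemma 4.** *Assume (H), and let $J$ be weakly sequentially continuous. The following hold for arbitrary positive steps.*

(a) *For every $a\in E$,*

$$\varphi(a,x_{n+1})\le\varphi(a,x_n)+\alpha_n\|a\|^2+\sum_k\lambda_{n,k}\big[\varphi(a,z_{n,k})-\varphi(a,w_{n,k})\big].\tag{2}$$

(b) *The sequences $x_n,w_{n,k},z_{n,k}$ are bounded, and $\ell(p):=\lim_n\varphi(p,x_n)$ exists for $p\in D$. Moreover, $\sum_n\varphi(z_{n,k},w_{n,k})<\infty$ and $z_{n,k}-x_n\rightharpoonup0$.*

(c) *Let $n_l,m_l\to\infty$, $x_{n_l}\rightharpoonup y$ and $x_{m_l}\rightharpoonup y'$. If $\varphi(y,x_{m_l})\le\varphi(y,x_{n_l})+o(1)$, then $\varphi(p,y)\le\varphi(p,y')$ for all $p\in D$.*

(d) *If $\Omega\subset D$, then $x_n\rightharpoonup v_0$ and $\Pi_Dx_n\to v_0$ for some $v_0\in D$.*

*Proof.* (a) Apply the convexity of $\xi\mapsto\varphi(a,J^{-1}\xi)$ to each convex combination in (A), and telescope along the products in $W_n$.

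(b) Take $a=p\in D$. By Lemma 2, each bracket in (2) is at most $-\varphi(z_{n,k},w_{n,k})$. This gives the limit, the summability and the boundedness of $\{x_n\}$. The same inequalities bound the intermediate points. By Lemma 1(b), $z_{n,k}-w_{n,k}\rightharpoonup0$. Since $u_n-x_n\to0$, we get $z_{n,i}-x_n\rightharpoonup0$ for $i\le N$. Lemma 1(a) then gives $v_n-x_n\rightharpoonup0$, and the indices $k>N$ follow in turn.

(c) If $x_{n_l}\rightharpoonup y$, the weak continuity of $J$ gives

$$\lim_l\varphi(a,x_{n_l})=\ell(p)+\varphi(a,y)-\varphi(p,y)\qquad(a\in E,\ p\in D).\tag{3}$$

Using this along both sequences with $a=y$, we obtain $\varphi(p,y)+\varphi(y,y')\le\varphi(p,y')$.

(d) Any $y,y'\in\Omega\subset D$ satisfy the hypothesis of (c), and $p=y'$ gives $y=y'$. So $x_n\rightharpoonup v_0\in D$. The points $p_n=\Pi_Dx_n$ satisfy $\varphi(p_n,x_n)\le\varphi(v_0,x_n)$, so they are bounded. By (2), for $m>n$,

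$$\varphi(p_n,x_m)\le\varphi(v_0,x_n)+\|p_n\|^2\sum_{i\ge n}\alpha_i .$$

By (3), the left side tends to $\ell(v_0)+\varphi(p_n,v_0)$ as $m\to\infty$. Hence $\varphi(p_n,v_0)\to0$, and Lemma 1(c) applies. □

**Theorem 5.** *Let $E$ be reflexive, smooth and strictly convex, with $J$ weakly sequentially continuous. Let $\{x_n\}$ be generated by (A) under (H). Suppose that there is a possibly empty set $G=\{k_1,\dots,k_s\}$ of indices such that*

(i) *$\liminf_nt_{n,k}>0$ for $k\notin G$;*

(ii) *for $k\in G$, $C_k=\partial f_k$ with $f_k:E\to\mathbb R$ continuous and convex, and $\sum_nt_{n,k}=\infty$;*

(iii) *$t_{n,k_{i+1}}=O(t_{n,k_i})$ for $1\le i<s$.*

*Then $x_n\rightharpoonup v_0\in D$, where $v_0=\lim_n\Pi_Dx_n$.*

*Proof.* By Lemma 4(d), it suffices to prove $\Omega\subset D$. We do so in three steps.

*Step 1. $\Omega\subset C_k^{-1}0$ for $k\notin G$.*

Let $a^*\in C_ka$. Lemmas 2, 4(b) and 1(b) give

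$$\langle a-z_{n,k},a^*\rangle\ge\frac{\varphi(a,z_{n,k})-\varphi(a,w_{n,k})}{2t_{n,k}}\to0 .$$

Thus $\langle a-y,a^*\rangle\ge0$ for $y\in\Omega$, and maximality gives $0\in C_ky$.

*Step 2. An estimate for the function values.*

Normalize $\min f_k=0$. For $a\in\Omega\cup D$, Step 1, Lemma 2 and (2) give

$$\varphi(a,x_{n+1})\le\varphi(a,x_n)+\alpha_n\|a\|^2+2\sum_{k\in G}\lambda_{n,k}t_{n,k}\big(f_k(a)-f_k(z_{n,k})\big).\tag{4}$$

Taking $a\in D$ shows that $\sum_nt_{n,k}f_k(z_{n,k})<\infty$ for $k\in G$.

*Step 3. Every $y_0\in\Omega$ lies in $D$.*

We construct $y_1,\dots,y_s\in\Omega$ such that $y_i$ minimizes $f_{k_1},\dots,f_{k_i}$ and $\varphi(p,y_{i-1})\le\varphi(p,y_i)$ for all $p\in D$.

Suppose that $y_{i-1}$ is given, with $x_{n_l}\rightharpoonup y_{i-1}$. By (iii) and Step 2, Lemma 3 applies to $c_n=t_{n,k_i}$ and $g_n=\sum_{j\le i}f_{k_j}(z_{n,k_j})$. Put $m_l=m(n_l)$, and pass to a subsequence such that $x_{m_l}\rightharpoonup y_i$. By Lemma 4(b) and weak lower semicontinuity, $f_{k_j}(y_i)=0$ for $j\le i$.

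Now sum (4), with $a=y_{i-1}$, over $n_l\le n<m_l$. The terms belonging to $k_j$ with $j<i$ are nonpositive. For $j\ge i$, the sum of the steps $t_{n,k_j}$ tends to zero. So Lemma 4(c) applies and gives the required inequality.

Finally $y_s\in D$, and $p=y_s$ gives $\varphi(y_s,y_0)\le0$. Hence $y_0=y_s\in D$. □

**Remark 6.** The case $G=\emptyset$ is [1, Theorem 11] without uniform convexity and without a separate hypothesis on $J^{-1}$. For $k\in G$, one may take $t_{n,k}=n^{-\theta_k}$ with any $\theta_k\le1$.

For the rest of this section, $E=H$ is a Hilbert space and the operators are arbitrary maximal monotone operators. Let $\Psi_n$ be the map $x_n\mapsto x_{n+1}$ in (A), and let $\Phi_n$ be the same map with $\alpha_n$ replaced by $0$. Both are nonexpansive, and

$$\|\Psi_nx-\Phi_nx\|\le\alpha_n\|x\|.\tag{5}$$

A *free orbit* is a sequence $\{x_n\}_{n\ge n_0}$ with $x_{n+1}=\Phi_nx_n$. Lemma 4 applies to free orbits.

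**Lemma 7.** *Assume (H). If $\Omega\subset D$ for every free orbit, then every sequence generated by (A) converges weakly to $\lim_n\Pi_Dx_n\in D$.*

*Proof.* By (5), the free orbit starting from $x_m$ at time $m$ stays within $\sup_i\|x_i\|\sum_{i\ge m}\alpha_i$ of $\{x_n\}$. So every weak limit point of $\{x_n\}$ is within this distance of $D$. Let $m\to\infty$ and use Lemma 4(d). □

For a free orbit, put

$$\rho_n=\sum_k\|w_{n,k}-z_{n,k}\|,\qquad\xi_{n,k}=\frac{w_{n,k}-z_{n,k}}{t_{n,k}}\in C_kz_{n,k}.$$

Directly from (A),

$$x_{n+1}=x_n-\sum_k\lambda_{n,k}t_{n,k}\xi_{n,k},\tag{6}$$

and each of $z_{n,k}$, $U_nx_n$, $W_nv_n$, $x_{n+1}$ lies within $\rho_n$ of $x_n$. For $p\in D$, (2) and Lemma 2 bound $\rho_n^2$ by a constant multiple of $\|x_n-p\|^2-\|x_{n+1}-p\|^2$. Therefore

$$\sum_n\rho_n^2<\infty,\qquad\rho_n^2=O(\|x_{n+1}-x_n\|).\tag{7}$$

Since the graphs are demiclosed,

$$x_{n_l}\rightharpoonup y\ \text{ and }\ \xi_{n_l,k}\to0\text{ for all }k\quad\Longrightarrow\quad y\in D.\tag{8}$$

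We measure the variation of the parameters by

$$\delta_n=\max\Big\{|\beta_{n+1}-\beta_n|,\ |\gamma_{n+1}-\gamma_n|,\ \max_k\Big|\frac{t_{n+1,k}}{t_{n,k}}-1\Big|\Big\},$$

$$V_n=\min_{n/2\le m\le n}\Big(\frac1{n-m+1}+\sum_{i=m}^{n-1}\delta_i^2\Big).$$

The choice $m=n$ shows that $V_n\le1$. Thus (1) always implies condition (9) below, and the next theorem contains [1, Theorem 12].

**Theorem 8.** *Let $\{x_n\}$ be generated by (A) in a Hilbert space under (H). If*

$$\liminf_nV_n^{-1/4}\,t_{n,k}>0\qquad(k=1,\dots,L),\tag{9}$$

*then $x_n\rightharpoonup\lim_n\Pi_Dx_n\in D$. In particular, this holds if $\delta_n=O(1/n)$ and $\liminf_nn^{1/4}t_{n,k}>0$ for all $k$.*

*Proof.* By Lemma 7, we may consider a free orbit. Put $d_n=\|x_{n+1}-x_n\|\le\rho_n$.

*Step 1. $d_{n+1}\le d_n+4\delta_n\rho_n$.*

If $z=Q^C_tw$, then $z=Q^C_{t'}(z+\frac{t'}t(w-z))$. Consequently

$$\|Q^C_{t'}w'-z\|\le\|w'-w\|+|t'/t-1|\,\|w-z\|.$$

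Run one step from $x_n$ with the parameters of time $n+1$ in place of those of time $n$. This changes $U_nx_n$ by at most $\delta_n\rho_n$ and $v_n$ by at most $2\delta_n\rho_n$. It changes each $z_{n,N+j}$, and hence $W_nv_n$, by at most $3\delta_n\rho_n$. Thus $\|\Phi_{n+1}x_n-\Phi_nx_n\|\le4\delta_n\rho_n$. The claim follows because $\Phi_{n+1}$ is nonexpansive.

*Step 2. $\rho_n=o(V_n^{1/4})$.*

Let $m$ attain the minimum defining $V_n$, and put $\varepsilon_n=\sum_{i\ge n/2}\rho_i^2$. Some $j\in[m,n]$ has $d_j^2\le\varepsilon_n/(n-m+1)$. By Step 1 and the Cauchy–Schwarz inequality,

$$d_n\le d_j+4\sum_{i=m}^{n-1}\delta_i\rho_i\le5\sqrt{V_n\varepsilon_n}.$$

Now (7) proves the claim.

By (9), $\xi_{n,k}\to0$ for all $k$, so (8) gives $\Omega\subset D$. For the last assertion, $m=\lceil n/2\rceil$ gives $V_n=O(1/n)$. □

When all operators share one step, a doubling condition can replace slow variation.

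**Theorem 9.** *Let $\{x_n\}$ be generated by (A) in a Hilbert space under (H), with $\beta_n\equiv\beta$ and $\gamma_n\equiv\gamma$, so that $\lambda_{n,k}\equiv\lambda_k$. Let $t_{n,k}=r_n$ for all $k$, where $\{r_n\}$ is nonincreasing and $\sup_nr_n/r_{2n}<\infty$. Put $S_n=\sum_{m=1}^nr_m^2$. Suppose that one of the following holds:*

(a) *$\liminf_nr_n^2S_n>0$;*

(b) *$\sum_nr_n^2=\infty$, $\inf_nnr_n>0$, and $\sum_k\lambda_kC_k$ is maximal monotone.*

*Then $x_n\rightharpoonup\lim_n\Pi_Dx_n\in D$.*

*Proof.* Rescaling the operators, we may assume $r_1=1$. In both cases $S_n\to\infty$. By Lemma 7, it suffices to prove $\Omega\subset D$ for a free orbit.

Put $\sigma_n=\rho_n/r_n=\sum_k\|\xi_{n,k}\|$. Lemma 3, with $c_n=r_n^2$ and $g_n=\sigma_n^2$, gives $m(n)\ge n$ such that

$$\sigma_{m(n)}\to0,\qquad\sum_{n\le i<m(n)}r_i^2\to0.\tag{10}$$

By (8), all weak limit points of $\{x_{m(n)}\}$ lie in $D$.

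Let $\tau_n=\sum_{i<n}r_i$, and let $x(\tau)$ be the piecewise affine curve with $x(\tau_n)=x_n$. On $[\tau_n,\tau_{n+1})$, let the functions $r,\sigma,z_k,\xi_k$ take the values $r_n,\sigma_n,z_{n,k},\xi_{n,k}$. By (6), almost everywhere,

$$\dot x=-\sum_k\lambda_k\xi_k,\qquad\xi_k\in C_kz_k,\qquad\|z_k-x\|\le2r\sigma .\tag{11}$$

For large $n$, let $n'$ be the least index with $S_{n'}\ge S_n/2$. Since $r_i\le1$,

$$n'\ge\frac{S_n}2,\qquad\int_{\tau_{n'}}^{\tau_n}r\,d\tau=S_{n-1}-S_{n'-1}\ge\frac{S_n}4,\qquad\varepsilon_n:=\int_{\tau_{n'}}^\infty r\sigma^2d\tau=\sum_{i\ge n'}\rho_i^2\to0.\tag{12}$$

*Step 1. Let $T\ge0$ and $K\ge1$. If $r(\tau)\le Kr(\tau+T)$ on $[\tau_{n'},\tau_n)$, then*

$$\|x(\tau_n+T)-x_n\|^2\le K\Big(16+\frac{4T^2}{S_n}\Big)\varepsilon_n.\tag{13}$$

Let a tilde denote evaluation at $\tau+T$, and put $d(\tau)=\|\tilde x-x\|^2$. Since $\langle\tilde z_k-z_k,\tilde\xi_k-\xi_k\rangle\ge0$ and $\tilde r\le r\le K\tilde r$, (11) gives

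$$d'\le4(r\sigma+\tilde r\tilde\sigma)(\sigma+\tilde\sigma)\le8r\sigma^2+8K\tilde r\tilde\sigma^2 .$$

Hence $d(\tau_n)\le d(\tau)+16K\varepsilon_n$ for $\tau\in[\tau_{n'},\tau_n]$.

Also $d(\tau)\le T\int_0^T\sigma(\tau+u)^2du$, and $r(\tau)\le Kr(\tau+u)$ for $0\le u\le T$. Therefore

$$\int_{\tau_{n'}}^{\tau_n}d(\tau)r(\tau)\,d\tau\le KT^2\varepsilon_n.$$

Averaging with respect to $r\,d\tau$ and using (12) proves (13).

*Step 2. Case (a).*

Write $m=m(n)$ and $T=\tau_m-\tau_n$. By (a) and (10), there is a constant $c$ such that $1\le cS_nr_i^2$ for $n\le i<m$ and all large $n$. Thus

$$m-n\le cS_n\sum_{n\le i<m}r_i^2=o(S_n),\qquad T\le\sqrt{cS_n}\sum_{n\le i<m}r_i^2=o(\sqrt{S_n}).$$

In particular $m-n\le n'$ for large $n$. Let $n'\le i<n$ and $\tau\in[\tau_i,\tau_{i+1})$. Since the steps are nonincreasing, $\tau+T<\tau_{i+1+m-n}$. Hence $r(\tau+T)\ge r_{i+m-n}\ge r_{2i}$.

Step 1 therefore applies with $K=\sup_ir_i/r_{2i}$ and gives $\|x_{m(n)}-x_n\|\to0$. So $\Omega\subset D$.

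*Step 3. Case (b).*

The sums $\sum_{i<j\le2i}r_j\ge ir_{2i}$ are bounded away from zero. So there is an integer $s$ with $\sum_{i<j\le2^si}r_j\ge1$ for all $i$. By the doubling condition, $r(\tau)/r(\tau+1)$ is bounded. Step 1 gives

$$\sup_{0\le T\le1}\|x(\tau_n+T)-x_n\|\to0.\tag{14}$$

Let $x_{n_l}\rightharpoonup y$. Suppose that $a_k^*\in C_ka$ for all $k$, and put $a^*=\sum_k\lambda_ka_k^*$. Monotonicity and (11) give

$$\frac12\frac{d}{d\tau}\|x-a\|^2\le\langle a-x,a^*\rangle+2r\sigma\Big(\sigma+\sum_k\|a_k^*\|\Big).\tag{15}$$

Integrate over $[\tau_{n_l},\tau_{n_l}+1]$. By (7) and (14), the limit is $0\le\langle a-y,a^*\rangle$. Maximality of the sum gives $0\in\sum_k\lambda_kC_ky$.

We may thus take $a=y$ and $a^*=0$ in (15). Integrate over $[\tau_{n_l},\tau_{m(n_l)}]$. The right side is bounded by a constant multiple of $\sum_{n_l\le i<m(n_l)}(\rho_i^2+r_i\rho_i)$, which tends to zero by (7) and (10). Along a subsequence, $x_{m(n_l)}\rightharpoonup y'\in D$. Lemma 4(c) with $p=y'$ gives $y=y'\in D$. □

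By [3], the sum in (b) is maximal monotone if the domain of one operator meets the intersection of the interiors of the other domains.

## 3. A Divergence Theorem and Exact Conditions on the Steps

We now show that a single small step sequence can destroy weak convergence. No doubling condition is needed for this.

**Theorem 10.** *Fix $N,M\ge1$, the weights $a_i,b_j$, constants $\beta_n\equiv\beta$ and $\gamma_n\equiv\gamma$ in $(0,1)$, and an index $k$. Suppose that $r_n=t_{n,k}$ is nonincreasing and that, with $S_n=\sum_{m\le n}r_m^2$,*

$$\sum_nr_n=\infty,\qquad\liminf_nr_n^2S_n=0 .\tag{16}$$

*The other steps may be arbitrary. Then there are a separable Hilbert space, maximal monotone operators $C_1,\dots,C_L$ with $0\in D$, and a point $x_1$ such that the sequence generated by (A) does not converge weakly, whenever $\sum_n\alpha_n\le1/20$.*

*Proof.* We may assume $r_1=1$. Then $S_n\ge1$ and $r_n\to0$. Write $\lambda=\lambda_k$. We build an approximate orbit along a spherical curve that returns infinitely often to the same point. A large force in one additional coordinate makes these returns compatible with monotonicity. The proof has five steps.

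*Step 1. Reduction to one operator and a hyperplane.*

Let $H_1=L^2(\mathbb R)\oplus\mathbb Re$, where $e$ is a unit vector orthogonal to $L^2(\mathbb R)$, and let $H=H_1\times\mathbb R$. Let $\mathcal N$ be the normal cone operator of $H_1\times\{0\}$. All its resolvents equal the orthogonal projection onto this hyperplane.

We take $C_k=A$, where $A$ is constructed below. We put $B_1=\mathcal N$ if $k\le N$, and $A_1=\mathcal N$ if $k>N$. All other operators are zero. There are constants $\nu>0$ and $\Lambda\ge1$, independent of $A$ and $n$, such that

$$(g,\sigma)\in A(z,-\Lambda r_n\sigma)\ \Longrightarrow\ \Phi_n(z+r_ng,-\nu r_n\sigma)=(z+(1-\lambda)r_ng,-\nu r_n\sigma).\tag{17}$$

To see this, let $x=(z+r_ng,-\nu r_n\sigma)$.

- If $k\le N$, put $\mu=\beta a_k$, $\nu=b_0\mu/(1-b_0)$ and $\Lambda=1+\nu$. Then $Q_{n,k}x=x-r_n(g,\sigma)$, so $v_n=x-\mu r_n(g,\sigma)$. The map $W_n$ multiplies the last coordinate by $b_0$, and $b_0(\nu+\mu)=\nu$.
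- If $k=N+j$, put $\mu=\beta a_1$, $b=b_j+\dots+b_M$, $\nu=b/\mu$ and $\Lambda=1+(1-\mu)\nu$. Then $v_n=(z,-\Lambda r_n\sigma)+r_n(g,\sigma)$, so $W_nv_n=v_n-br_n(g,\sigma)$, and $(1-\mu)\nu+b=\nu$.

In both cases (17) follows.

*Step 2. The scalar parameters.*

Choose an even smooth function $f\ge0$, nonincreasing on $[0,\infty)$, supported in $[-\frac12,\frac12]$, with $\|f\|_{L^2}=1$. Put $f_s=f(\cdot-s)$ and $F(u)=\langle f_u,f_0\rangle$. The function $F$ is smooth, even and supported in $[-1,1]$. For $u\ge0$,

$$F'(u)=\int_0^\infty(-f'(s))\,[f(u+s)-f(u-s)]\,ds\le0.$$

Since $F(0)=1$ and $F''(0)=-\|f'\|^2<0$, there is $\ell_0\in(0,1]$ with

$$1-F(u)\ge\ell_0\min\{1,u^2\}.\tag{18}$$

Put $\ell_1=3(\|f'\|+\|f''\|)$ and $\psi(u)=\min\{1,\max\{0,2-|u|\}\}$. Fix $\eta\in(0,1)$, to be chosen in Step 5, and let $\eta_j=2^{-j}\eta$.

Start with $m_0=1$ and $s_1=0$. Suppose that $m_{j-1}$ and $s_1,\dots,s_{m_{j-1}}$ are defined. Put $R_j=8(1+\ell_1)/r_{m_{j-1}}\ge1$. By (16), choose $n_j>m_{j-1}$ with

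$$r_{n_j}\le r_{m_{j-1}}/4,\qquad R_j^2\,r_{n_j}\sqrt{S_{n_j}}\le\eta_j^2.\tag{19}$$

Set $\bar\varepsilon_j=\eta_j/\sqrt{S_{n_j}}$ and $\bar\kappa_j=R_j^2r_{n_j}$, so that

$$\bar\kappa_j\le\eta_j\bar\varepsilon_j\le\eta_j^2.\tag{20}$$

Continue the sequence by $s_{n+1}=s_n+\lambda\bar\varepsilon_jr_n$ for $n\ge m_{j-1}$. Put $c_j=s_{n_j}+2$, and stop at the first index $m_j$ with $s_{m_j}\ge c_j+2$. This index exists because $\sum r_n=\infty$. Note that $c_{j+1}\ge c_j+4$.

For $m_{j-1}\le n<m_j$, put $\varepsilon_n=\bar\varepsilon_j$. Put $\kappa_n=\bar\kappa_j$ for $n_j\le n<m_j$, and $\kappa_n=0$ for $m_{j-1}\le n<n_j$. The sequence $\{\varepsilon_n\}$ is nonincreasing and bounded by $\eta$. Finally, define

$$\zeta_n=\sum_j\sqrt{\bar\kappa_j}\,\psi(s_n-c_j),\qquad\sigma_n=\frac{\zeta_n}{\sqrt{r_n}},\qquad\chi_n=\frac{2\Lambda\kappa_n}{\ell_0}.$$

The $j$th term of $\zeta_n$ vanishes unless $n_j\le n<m_j$. Since $\psi$ is $1$-Lipschitz with values in $[0,1]$,

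$$0\le\zeta_n\le\sqrt{\kappa_n}\le\eta,\qquad(\zeta_n-\zeta_m)^2\le2(\kappa_n+\kappa_m)\min\{1,(s_n-s_m)^2\}.\tag{21}$$

Moreover, $\sigma_n\ge R_j$ whenever $|s_n-c_j|\le1$.

*Step 3. The curve.*

The vectors $f_{c_j}$ are orthonormal. Define

$$\Gamma(s)=f_s+\sum_jF(s-c_j)(e-f_{c_j})\in H_1.$$

At most one term of the sum is nonzero near each $s$. Hence $\Gamma$ is smooth and $\|\Gamma'\|,\|\Gamma''\|\le\ell_1$. Expanding the inner product gives

$$\langle\Gamma(s),\Gamma(s')\rangle=F(s-s')+\sum_{i\ne j}F(s-c_i)F(s'-c_j).\tag{22}$$

In particular, $\|\Gamma(s)\|=1$ and $\Gamma'(s)\perp\Gamma(s)$. Also $\Gamma(c_j)=e$ and $\Gamma(c_j-2)\perp e$.

*Step 4. The operator $A$.*

Put

$$g_n=-\varepsilon_n\Gamma'(s_n)+\chi_n\Gamma(s_n),\qquad p_n=(\Gamma(s_n),-\Lambda r_n\sigma_n),\qquad q_n=(g_n,\sigma_n).$$

We claim that $\{(0,0)\}\cup\{(p_n,q_n):n\ge1\}$ is monotone. First, $\langle p_n,q_n\rangle=\chi_n-\Lambda\zeta_n^2\ge0$ by (21). For $m<n$, direct expansion gives $\langle p_n-p_m,q_n-q_m\rangle=I_1+I_2+I_3$, where

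$$\begin{aligned}
I_1&=\varepsilon_n\langle\Gamma'(s_n),\Gamma(s_m)\rangle+\varepsilon_m\langle\Gamma'(s_m),\Gamma(s_n)\rangle,\\
I_2&=(\chi_n+\chi_m)\big(1-\langle\Gamma(s_n),\Gamma(s_m)\rangle\big)\ge0,\\
I_3&=-\Lambda(r_n\sigma_n-r_m\sigma_m)(\sigma_n-\sigma_m)\\
&=\Lambda\big[(\sqrt{r_m}-\sqrt{r_n})^2\sigma_m\sigma_n-(\zeta_n-\zeta_m)^2\big].
\end{aligned}$$

Suppose first that $|s_m-c_i|\le1$ and $|s_n-c_j|\le1$ for some $i<j$. Then $r_m\ge r_{m_{j-1}}\ge4r_n$ by (19), while $\sigma_m\ge1$ and $\sigma_n\ge R_j$. Hence

$$I_3\ge\Lambda\Big(\frac{r_{m_{j-1}}R_j}4-1\Big)\ge2\ell_1\ge|I_1|.$$

In every other case, the sum in (22) vanishes near $(s_n,s_m)$. Then

$$I_1=(\varepsilon_n-\varepsilon_m)F'(s_n-s_m)\ge0,$$

and (18) and (21) give $I_2\ge\Lambda(\zeta_n-\zeta_m)^2\ge-I_3$.

This proves the claim. Let $A$ be any maximal monotone extension of this set. Then $0\in D$.

*Step 5. The iterates follow the curve.*

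Put $\bar x_n=(\Gamma(s_n)+r_ng_n,-\nu r_n\sigma_n)$ and $h_n=r_n\varepsilon_n$. The sequence $\{h_n\}$ is nonincreasing and tends to zero, $h_1\le\eta$, and $s_{n+1}-s_n=\lambda h_n$. By (17),

$$\bar x_{n+1}-\Phi_n\bar x_n=\big(\Gamma(s_{n+1})-\Gamma(s_n)+\lambda r_ng_n+r_{n+1}g_{n+1}-r_ng_n,\ \nu(r_n\sigma_n-r_{n+1}\sigma_{n+1})\big).$$

Taylor's formula therefore gives

$$\begin{aligned}\|\bar x_{n+1}-\Phi_n\bar x_n\|\le{}&2\ell_1h_n^2+\ell_1(h_n-h_{n+1})+2r_n\chi_n+r_{n+1}\chi_{n+1}\\&+\nu\,|r_{n+1}\sigma_{n+1}-r_n\sigma_n|.\end{aligned}\tag{23}$$

We sum these errors. Since $s_{m_j}-s_{n_j}\le5$, we have $\sum_{n_j\le n<m_j}h_n\le5/\lambda$. Together with (20), this gives

$$\sum_{m_{j-1}\le n<m_j}h_n^2\le\bar\varepsilon_j^{\,2}S_{n_j}+\frac{5\bar\varepsilon_j}\lambda\le\frac{6\eta_j}\lambda,\qquad\sum_{m_{j-1}\le n<m_j}r_n\kappa_n\le\frac{\bar\kappa_j}{\bar\varepsilon_j}\cdot\frac5\lambda\le\frac{5\eta_j}\lambda .$$

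As $\{s_n\}$ increases, the total variation of $\{\zeta_n\}$ is at most $2\sum_j\sqrt{\bar\kappa_j}\le2\eta$. That of $r_n\sigma_n=\sqrt{r_n}\,\zeta_n$ is then at most $3\eta$. Consequently

$$\sum_n\|\bar x_{n+1}-\Phi_n\bar x_n\|=O(\eta),\qquad\sup_n\|\bar x_n-(\Gamma(s_n),0)\|=O(\eta),$$

with constants depending only on $f,\lambda,\nu,\Lambda$. Choose $\eta$ so that both quantities are at most $1/20$. In particular $\|\bar x_n\|\le2$.

Start (A) at $x_1=\bar x_1$. Nonexpansiveness of $\Psi_n$ and (5) give $\|x_n-\bar x_n\|\le\frac1{20}+2\sum_i\alpha_i$. Thus

$$\|x_n-(\Gamma(s_n),0)\|\le\tfrac15\qquad(n\ge1).$$

Since $s_n\to\infty$ and $s_{n+1}-s_n\to0$, Step 3 gives

$$\limsup_n\langle x_n,(e,0)\rangle\ge\tfrac45,\qquad\liminf_n\langle x_n,(e,0)\rangle\le\tfrac15 .$$

So $\{x_n\}$ has no weak limit. □

Fix $N,M\ge1$, the weights, and constants $\beta,\gamma\in(0,1)$. Call the steps *admissible* if (A) converges weakly to a point of $D$ in every Hilbert space, for all maximal monotone operators with $D\ne\emptyset$, all summable $\{\alpha_n\}\subset[0,1)$, and all $x_1$.

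**Theorem 11.** *In this setting, the following hold.*

(a) *The steps $t_{n,k}=n^{-\theta_k}$, with $\theta_k\ge0$, are admissible if and only if $\max_k\theta_k\le1/4$.*

(b) *Let $t_{n,k}=r_n$ be nonincreasing, with $\sup_nr_n/r_{2n}<\infty$. These steps are admissible if and only if*

$$\liminf_{n\to\infty}\ r_n^2\sum_{m=1}^nr_m^2>0 .$$

(c) *Let the steps be as in (b), with $\inf_nnr_n>0$. They are admissible for the restricted class of families with $\sum_k\lambda_kC_k$ maximal monotone if and only if $\sum_nr_n^2=\infty$.*

*Proof.* Sufficiency follows from Theorem 8 in (a), and from Theorem 9 in (b) and (c).

For necessity, write $r_n=t_{n,k}$ and suppose first that $\sum r_n^2<\infty$. We use the classical rotation example. Take $H=\mathbb C$ as a real Hilbert space, $C_kx=ix$, all other operators zero, and $\alpha_n=0$. Then $D=\{0\}$, the weighted sum is maximal monotone, and

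$$|x_{n+1}|^2=\frac{1+(1-\lambda_k)^2r_n^2}{1+r_n^2}\,|x_n|^2 .$$

So $x_n\not\to0$ when $x_1\ne0$. This proves necessity in (c), and in (a) and (b) when some step sequence is square summable.

The remaining cases follow from Theorem 10. In (a), if $\theta_k>1/4$, then $r_n^2=o(n^{-1/2})$ and $S_n=o(n^{1/2})$, so $r_n^2S_n\to0$. □

**Remark 12.** For $r_n=n^{-\theta}$ with $1/4<\theta\le1/2$, the proximal sequence of any single maximal monotone operator with a zero converges weakly [7]. Theorem 10 shows that (A) can fail to converge for the same steps when the only other nonzero operator is the normal cone of a hyperplane. By Theorem 9(b), the weighted sum in that example is not maximal monotone.

## 4. Weak Convergence with Vanishing Steps Based on the Generalized Resolvent

Now let $C_1,\dots,C_L\subset E^*\times E$ be maximal monotone, and put $R_{n,k}=(I+t_{n,k}C_kJ)^{-1}$. The second scheme of [1] is

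$$\begin{aligned}
&x_1\in E,\qquad u_n=(1-\alpha_n)x_n,\\
&v_n=(1-\beta_n)x_n+\beta_n\Big(a_0u_n+\sum_{i=1}^Na_iR_{n,i}u_n\Big),\\
&x_{n+1}=\gamma_nx_n+(1-\gamma_n)\Big(b_0v_n+\sum_{j=1}^Mb_jR_{n,N+j}\cdots R_{n,N+1}v_n\Big).
\end{aligned}\tag{B}$$

**Theorem 13.** *Let $E$ be reflexive, smooth and strictly convex, with $J$ weakly sequentially continuous. Assume (H) and conditions (i)–(iii) of Theorem 5, where now $D\subset E^*$ and the functions $f_k$ are defined on $E^*$. Then the sequence generated by (B) converges weakly to a point of $\bigcap_k(C_kJ)^{-1}0$.*

*Proof.* The space $E^*$ is reflexive, smooth and strictly convex. Its duality mapping $J^{-1}$ is weakly sequentially continuous by Lemma 1(a).

The equation $z=R_{n,k}w$ means $w\in z+t_{n,k}C_kJz$. Equivalently, $Jz$ is the image of $Jw$ under the relative resolvent of $C_k$ in $E^*$. Thus $\{Jx_n\}$ is generated by (A) in $E^*$. Theorem 5 gives $Jx_n\rightharpoonup v^*\in D$, and hence $x_n\rightharpoonup J^{-1}v^*\in\bigcap_k(C_kJ)^{-1}0$. □

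**Remark 14.** Theorem 13 contains [1, Theorem 14]. In Hilbert spaces (A) and (B) coincide, so Theorems 8–11 apply to both. Our proofs for arbitrary operators with vanishing steps use the Hilbert structure, and we do not know whether they have analogues in the other spaces covered by Theorem 5.
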